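# On the Bit Complexity of Hierarchical Monotone Polynomial Variational Inequalities over Polytopes: Three Levels Are Tractable, Four Are Universal

Claude

*Autonomous unpublished manuscript*

**Abstract**

We classify, in the Turing model, hierarchical variational inequalities over a rational polytope whose mappings are polynomial and monotone on the whole space. With at most three levels, a point at which every Minty gap is at most $\delta$ can be computed in time polynomial in the input length and $\log(1/\delta)$. No error bound has to be assumed. The same holds for any fixed number $L$ of levels when levels $2,\dots,L-2$ are paramonotone. With four levels and no such restriction, the problem is PosSLP-hard already for $\delta=1/5$. Further levels add no difficulty: approximating an exact solution of a hierarchy of arbitrary depth reduces in polynomial time to the four-level problem. Both problems are Turing equivalent to deciding the sign of a linear form at the exact solution of one strictly monotone polynomial variational inequality.

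**Keywords:** Hierarchical variational inequality; monotone polynomial mapping; Tikhonov method; error bound; bit complexity; PosSLP.

## 1 Introduction

Hierarchical Variational Inequalities (VIs) select equilibria according to a list of priorities. Each level is a VI posed on the solution set of the level below, and only the bottom level has an explicit feasible set. The basic complexity question for this model is how the cost of solving it depends on the number of levels.

For two monotone levels and a tolerance $\delta$, subgradient methods need $\mathcal O(\delta^{-4})$ iterations [12]. Extragradient methods need $\mathcal O(\delta^{-2})$ under Lipschitz continuity [7, 17]; see [4] for last-iterate estimates. Deeper hierarchies of minimization problems are treated in [5, 19]. Lampariello, Sagratella and Sasso [13] analyze three monotone levels. Assuming a Hölder-type error bound of order $\mathcal M$ at the bottom, they bring the three Minty gaps below $\delta$ in $\mathcal O(\delta^{-4(1+\mathcal M)/\mathcal M})$ iterations. These guarantees apply to general mappings, but they are polynomial in $1/\delta$, and the trilevel one depends on an error bound constant of unknown size. They do not say which hierarchies are solvable in polynomial time. Neither do the negative results for black-box methods [23] or for leader–follower models [3].

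We answer this question, up to polynomial-time equivalence, for polynomial mappings that are monotone on $\mathbb R^n$ and a rational polytope as feasible set. Accuracy is measured as in [13].

- *Three levels are tractable.* They can be solved in time polynomial in the input length and $\log(1/\delta)$. So can any fixed number $L$ of levels if levels $2,\dots,L-2$ are paramonotone (Theorem 6).
- *Four levels are hard.* A single skew-symmetric linear level in any of the positions $2,\dots,L-2$ makes the problem PosSLP-hard at constant tolerance (Theorem 8).
- *Four levels are universal.* A solver for four levels at tolerance $1/5$ yields, with polynomial overhead, points arbitrarily close to an exact solution of a hierarchy of any depth. Both tasks are equivalent to an exact sign test for a single VI (Theorem 8).

PosSLP is the problem of deciding whether an integer given by an arithmetic circuit is positive. It is at least as hard as comparing sums of square roots, and no polynomial-time algorithm is known for it [1]. Our hardness statements are reductions, not unconditional lower bounds, and we do not claim a converse reduction to PosSLP. Global monotonicity matters: if the mappings are monotone only on the feasible set, three levels are already PosSLP-hard (Proposition 13).

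The main construction is a single monotone polynomial VI that generates doubly exponentially small Tikhonov weights and, at the same time, solves the problem regularized with those weights. Several ingredients have precedents. Scaled arithmetic circuits are encoded in convex and fixed point problems in [9, 21]. Infinitesimals are replaced by repeated squaring, with the help of quantifier elimination, in [8]. Theorem 5 extends the level-by-level estimates of [13].

For tractability we use an error bound whose exponent, unlike those for general polynomial problems [6, 14], does not depend on the dimension. Its antecedents concern affine mappings [15] and convex polynomials [22]. It rests on a monotone counterpart of the structure theorem for convex polynomials of Slot, Steurer and Wiedmer [20].

Section 2 sets up the problem and the algorithm, and Section 3 bounds the gaps of all levels. Section 4 contains the classification, and Section 5 proves the error bound. Properties of monotone polynomial mappings and standard tools are collected in the appendices.

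## 2 Problem Definition

For $F:\mathbb R^n\to\mathbb R^n$ and a compact convex set $P$, the solution set and the Minty gap function are

$$\mathrm{SOL}(F,P)\triangleq\{x\in P: F(x)^\top(v-x)\ge0\ \ \forall v\in P\},\qquad \Gamma^{F,P}(z)\triangleq\max_{v\in P}F(v)^\top(z-v).$$

Given a set $Y$ and mappings $F_1,\dots,F_L$, listed from the bottom, the $L$-level problem is to find a point of $S_L$, where

$$S_0\triangleq Y,\qquad S_i\triangleq\mathrm{SOL}(F_i,S_{i-1}),\quad i=1,\dots,L.$$

We write $\Gamma_i\triangleq\Gamma^{F_i,S_{i-1}}$. The following conditions are in force everywhere except in Proposition 13.

**Assumption 1.**

- *The set $Y=\{x\in\mathbb R^n:Cx\le c\}$ is nonempty and bounded, and $C,c$ are rational.*
- *Each $F_i$ is a polynomial mapping with rational coefficients and is monotone on $\mathbb R^n$.*

A monotone mapping $F$ is *paramonotone* if $(F(x)-F(y))^\top(x-y)=0$ implies $F(x)=F(y)$. Gradients of convex functions and strictly monotone mappings are paramonotone. Nonzero skew-symmetric linear mappings are not. All monotonicity properties are promises on the input and need not be verified.

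Polynomials are given as formulas built from variables, binary rational constants, sums and products. This covers lists of monomials with unary exponents. Let $\ell$ be the input length. Let $d\ge1$ bound the formal degrees of the formulas, that is, the degrees computed without cancellation. We may take $n,L,d\le\ell$. The expanded coefficients have a common denominator and an absolute sum that are both at most $2^{\mathcal O(\ell)}$.

A number is *moderate* if it is at most $2^{p(\ell)}$ for a universal polynomial $p$. Upper bounds for moderate numbers are therefore computable in polynomial time. The letter $K\ge1$ denotes a moderate number that may change from line to line. We fix moderate integers $B,D\ge1$ such that $\|F_i\|\le B$ on $Y$ and $\operatorname{diam}Y\le D$.

The next facts follow by induction from the standard existence theorem and Minty's lemma [10, Chapter 2].

**Proposition 2.** *Each $S_i$ is nonempty, compact and convex. The function $\Gamma_i$ is $B$-Lipschitz. It is nonnegative on $S_{i-1}$, and its zeros in $S_{i-1}$ are exactly the points of $S_i$.*

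**Definition 3.** *Let $\delta\in(0,1)$. A rational point $z\in Y$ is a $\delta$-solution if $\Gamma_i(z)\le\delta$ for all $i$. It is a strong $\delta$-solution if $\operatorname{dist}(z,S_L)\le\delta$.*

The first notion is the criterion of [13]. By Proposition 2, every strong $\delta/B$-solution is a $\delta$-solution.

**Remark 4.** Theorems 6 and 8 also cover the multivalued mappings $F_i+\partial\varphi_i$, where $\varphi_i$ is the maximum of a list of rational affine functions. Introduce variables $r_i$ with $\varphi_i(x)\le r_i\le\bar r$, where $\bar r$ bounds every $\varphi_i$ on $Y$. At level $i$, use the mapping whose $x$-block is $F_i(x)$, whose $r_i$-component is $1$, and whose other components vanish.

By induction, the $i$-th lifted solution set consists of the feasible points with $x\in S_i$ and $r_j=\varphi_j(x)$ for $j\le i$. The lifted gaps dominate the original ones, because $g^\top(z-v)\le\varphi_i(z)-\varphi_i(v)$ for $g\in\partial\varphi_i(v)$.

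Appending a zero mapping if necessary, we assume $L\ge2$. The algorithm solves one regularized VI. Its last step takes polynomial time by Lemma 20.

> **Algorithm 1: Tikhonov Ellipsoid Method**
>
> **Data:** a rational $t\in(0,1]$
>
> $\pi_L\leftarrow t$; $\ \pi_{L-1}\leftarrow t^2$;
>
> **for** $i=L-2,\dots,1$ **do** $\pi_i\leftarrow\pi_{i+1}^{\,d+2}$;
>
> $F^\pi\leftarrow\sum_{i=1}^L F_i/\pi_i$;
>
> **return** a rational $z\in Y$ with $\Gamma^{F^\pi,Y}(z)\le1$.

## 3 Approximation Bounds for All Levels

We say that level $i$ satisfies the error bound with constant $\beta$ if

$$\operatorname{dist}(y,S_i)\le\beta\,\Gamma_i(y)^{1/(d+1)}\qquad\forall y\in S_{i-1}.\tag{1}$$

The top two levels do not need this property.

**Theorem 5.** *Suppose that (1) holds for $i=1,\dots,L-2$ with a constant $\beta\ge1$, and let $\Lambda\triangleq3\beta^2BDL^2$. The output of Algorithm 1 satisfies*

$$\max_{1\le i\le L}\Gamma_i(z)\le\Lambda^2t,\qquad\operatorname{dist}(z,S_{L-2})\le\Lambda^2t.$$

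*Proof.* Let $z_i$ be the projection of $z$ on $S_i$, and let $r_i\triangleq\|z-z_i\|$, so that $r_0=0$. Take $v\in S_{i-1}$. For $j<i$ we have $v\in S_j$, and hence

$$F_j(v)^\top(z-v)\ge F_j(v)^\top(z-z_{j-1})\ge-Br_{j-1}.$$

For $j>i$ we have $F_j(v)^\top(z-v)\ge-BD$. Inserting these bounds in $F^\pi(v)^\top(z-v)\le1$ gives

$$\Gamma_i(z)\le\pi_i+B\pi_i\sum_{j<i}\frac{r_{j-1}}{\pi_j}+BD\sum_{j>i}\frac{\pi_i}{\pi_j}.\tag{2}$$

We claim that

$$r_{j-1}\le(j-1)\Lambda\pi_j,\qquad j=1,\dots,L-1.\tag{3}$$

This is clear for $j=1$. Suppose it holds for all $j\le i$, where $i\le L-2$. By (2),

$$\Gamma_i(z_{i-1})\le\Gamma_i(z)+Br_{i-1}\le(1+BL^2\Lambda+BDL)\frac{\pi_i}{\pi_{i+1}}\le\Big(\frac\Lambda\beta\Big)^2\pi_{i+1}^{\,d+1}.$$

Since $d+1\ge2$ and $\Lambda\ge\beta$, applying (1) to $z_{i-1}$ yields $r_i\le r_{i-1}+\Lambda\pi_{i+1}\le i\Lambda\pi_{i+1}$. This proves (3), and with it the distance bound.

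Finally, $\pi_i\le t$, and $\pi_i/\pi_j\le t$ for $j>i$. Thus (2) and (3) give $\Gamma_i(z)\le(1+BL^2\Lambda+BDL)t\le\Lambda^2t$. □

## 4 Complexity Results

### 4.1 The tractable hierarchies

**Theorem 6.** *Under Assumption 1, the following statements hold.*

*(a) If $F_2,\dots,F_{L-2}$ are paramonotone, a $\delta$-solution can be computed in time polynomial in $\ell$, $\log(1/\delta)$ and $(d+2)^L$. In particular, every hierarchy with at most three levels is solvable in polynomial time.*

*(b) If $F_2,\dots,F_L$ are paramonotone, a strong $\delta$-solution can be computed within a bound of the same form.*

*Proof.* (a) By Theorem 14(b), condition (1) holds for $i\le L-2$ with a moderate $\beta$. Hence $\Lambda$ is moderate, and we can compute a power of two $t\le\delta/\Lambda^2$ with $\log(1/t)$ polynomial in $\ell$ and $\log(1/\delta)$. Theorem 5 shows that Algorithm 1 returns a $\delta$-solution. The weights have $\mathcal O((d+2)^{L-2}\log(1/t))$ bits, so Lemma 20 gives the running time.

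(b) Append two zero levels and use the distance bound of Theorem 5. □

Part (b) includes the lexicographic minimization of any fixed number of convex polynomials over a polytope.

**Remark 7.** The last step of Algorithm 1 can also be carried out by $\lceil(LBD/\pi_1)^2\rceil$ iterations of the projected averaged subgradient method with a constant step. By Theorem 14(a), this gives $\mathcal O(\delta^{-4(d+2)^{L-2}})$ iterations at every depth, with an instance-dependent constant. The hardness proved next is therefore hidden in the constant of such a rate.

### 4.2 Hardness and universality of four levels

We use two decision problems.

- **PosSLP.** The input is a program $g_0=1$, $g_k=g_i\circ g_j$ for $k=1,\dots,p$, with $i,j<k$ and $\circ\in\{+,-,\times\}$. Decide whether $g_p>0$.
- **Sign.** The input is a nonempty rational polytope $X$, a rational vector $a$, and a rational polynomial mapping $\Phi$ that is strictly monotone on the whole space. Decide whether $a^\top\bar x>0$, where $\{\bar x\}=\mathrm{SOL}(\Phi,X)$.

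**Theorem 8.** *Under Assumption 1, the following problems are equivalent under polynomial-time Turing reductions.*

*(a) Sign.*

*(b) For any fixed $L\ge4$ and $j\in\{2,\dots,L-2\}$: computing a $1/5$-solution of an $L$-level hierarchy in which $F_2,\dots,F_L$ are affine and every mapping other than $F_j$ is paramonotone.*

*(c) Computing a $1/5$-solution when $L$ is part of the input and all mappings are paramonotone.*

*(d) Computing a strong $\delta$-solution of an arbitrary hierarchy, when $L$ and the binary encoding of $\delta$ are part of the input.*

*All four are PosSLP-hard. Problem (b) remains PosSLP-hard when $F_1$ is cubic and $Y$ is a box.*

Thus, for a fixed depth, Theorems 6 and 8 cover every choice of the levels that are required to be paramonotone. The proof of Theorem 8 follows four propositions.

**Proposition 9.** *PosSLP reduces in polynomial time to Sign with $\Phi$ cubic and $X$ a box.*

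*Proof.* Use variables $w_{k,j}$ for $0\le j\le k\le p$, and let $n$ be their number. Define a quadratic mapping $Q$ by $Q_{0,0}=1$, by $Q_{k,j}=w_{k-1,0}\,w_{k-1,j}$ for $j<k$, and by

$$Q_{k,k}=\begin{cases}w_{k-1,i}\,w_{k-1,j}&\text{if }g_k=g_ig_j,\\ w_{k-1,0}\,(w_{k-1,i}\pm w_{k-1,j})&\text{if }g_k=g_i\pm g_j.\end{cases}$$

Set $\Phi(w)\triangleq3n(1+\|w\|^2)w-Q(w)$ and $X\triangleq[-1,1]^n$. The Jacobian of $Q$ has norm at most $4n\|w\|\le2n(1+\|w\|^2)$. The Jacobian of the first term dominates $3n(1+\|w\|^2)I$. Hence $\Phi$ is strongly monotone on $\mathbb R^n$.

Let $\bar w$ be the solution, and put $\rho\triangleq3n(1+\|\bar w\|^2)\ge3$. The VI says that $\bar w$ is the projection of $Q(\bar w)/\rho$ on $X$. The components of $Q$ are at most $2$ in absolute value on $X$, so $\bar w=Q(\bar w)/\rho$. Induction on $k$ gives

$$\bar w_{k,j}=\rho^{\,1-2^{k+1}}g_j.\tag{4}$$

In particular, $\bar w_{p,p}$ has the sign of $g_p$. □

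**Proposition 10.** *Sign reduces in polynomial time to problems (b) and (c) of Theorem 8.*

*Proof.* Suppose that the top two mappings of a hierarchy are the constants $F_{L-1}=h$ and $F_L=-h$. With $m\triangleq\min_{v\in S_{L-2}}h^\top v$, we have $\Gamma_{L-1}(z)=h^\top z-m=-\Gamma_L(z)$. Every $1/5$-solution therefore satisfies

$$|h^\top z-m|\le1/5.\tag{5}$$

(b) Use variables $(x,s)\in X\times[0,1]$ and the mappings

$$F_1=(\Phi(x),0),\qquad F_j=(sa,\,-a^\top x),\qquad F_{L-1}=(0,1),\qquad F_L=(0,-1).$$

Let all other mappings be zero. Then $F_j$ is skew-symmetric and the others are paramonotone. We have $S_{j-1}=\{\bar x\}\times[0,1]$, and on this segment level $j$ maximizes $(a^\top\bar x)s$. Hence $m=1$ if $a^\top\bar x>0$, and $m=0$ otherwise. By (5), a $1/5$-solution distinguishes the two cases.

(c) Scale $a$ so that $|a^\top x|\le1$ on $X$. The KKT conditions define the singleton $\{a^\top\bar x\}$ by an existential formula. By Lemma 19, $a^\top\bar x$ is a root of a nonzero integer polynomial with coefficients bounded by $2^\Delta$, where $\Delta$ is moderate. So either $a^\top\bar x=0$ or $|a^\top\bar x|\ge2^{-\Delta-1}$. Choose a polynomially bounded $k$ with $3^k\ge\Delta+1$.

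Use variables $x\in X$ and $s_0,\dots,s_k\in[-1,1]$, with the constraint $s_0=a^\top x$. Let $F_1=(\Phi(x),0)$. For $i=1,\dots,k$, let $F_{i+1}$ have the components

$$(s_{i-1}+s_i,\ \ s_i^3-s_{i-1})$$

in the positions of $(s_{i-1},s_i)$, and zeros elsewhere. This mapping is strictly monotone in the two variables on which it depends, so it is paramonotone.

On $S_i$, the variables $x,s_0,\dots,s_{i-1}$ are fixed and the others are free. Level $i+1$ then forces $s_i=s_{i-1}^{1/3}$. On $S_{k+1}$ we thus have $s_k\ge1/2$ if $a^\top\bar x>0$, and $s_k\le0$ otherwise. Two constant levels distinguish these cases by (5). □

For the converse direction, we first replace the whole hierarchy by one regularized VI. Given $\eta\in\mathbb R^L_{++}$, define the strongly monotone mappings

$$G_{L+1}\triangleq\mathrm{Id},\qquad G_i\triangleq F_i+\eta_iG_{i+1},\quad i=L,\dots,1.$$

Let $x(\eta)$ be the unique point of $\mathrm{SOL}(G_1,Y)$, and let $x^*$ be the point of least norm in $S_L$.

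**Proposition 11.** *Given a rational $\delta>0$, one can compute in polynomial time a positive integer $M$, written in binary, such that $\|x(\eta)-x^*\|_\infty\le\delta$ on the set*

$$\mathcal R\triangleq\{\eta:\ 0<\eta_L\le2^{-M},\ \ 0<\eta_i\le\eta_{i+1}^M\ \text{ for }i<L\}.$$

*Proof.* In this proof the input length includes $\delta$.

*An iterated limit.* Let $x^i$ be the unique point of $\mathrm{SOL}(G_i,S_{i-1})$. It depends only on $\eta_i,\dots,\eta_L$, and we have $x^1=x(\eta)$ and $x^{L+1}=x^*$.

Let $\eta_i\downarrow0$ with the later parameters fixed. By continuity, every limit point of $x^i$ lies in $S_i$. For $v\in S_i$,

$$\eta_iG_{i+1}(x^i)^\top(v-x^i)\ge F_i(x^i)^\top(x^i-v)\ge F_i(v)^\top(x^i-v)\ge0.$$

So every limit point belongs to $\mathrm{SOL}(G_{i+1},S_i)$, that is, $x^i\to x^{i+1}$.

Fix a coordinate $j$. There are rationals $\alpha<x^*_j<\alpha'$ of polynomial length with $\alpha'-\alpha\le\delta$. Put

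$$W\triangleq\{\eta\in\mathbb R^L_{++}:\alpha<x_j(\eta)<\alpha'\}.$$

Choosing $\eta_L,\eta_{L-1},\dots,\eta_1$ small enough, in this order, shows that $W\cap\mathcal R\ne\emptyset$ for every $M$.

*Constancy of signs.* The KKT conditions describe $W$ by an existential formula. Its degrees, coefficient lengths and number of variables are polynomially bounded. By Lemma 19, membership in $W$ is determined by the signs of integer polynomials of degree at most $\Delta$ with coefficients bounded by $2^\Delta$. Here $\Delta$ is a moderate integer that does not depend on $j,\alpha,\alpha'$. Set $M\triangleq(L+3)\Delta$.

Consider a nonzero polynomial in this description, and let $\nu^0$ be its lexicographically smallest exponent vector. Let $\nu$ be another of its exponent vectors, and let $i$ be the first index at which the two differ. With the convention $\eta_{L+1}=1/2$, on $\mathcal R$ we have

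$$\eta^{\nu-\nu^0}\le\eta_i\,\eta_{i+1}^{-\Delta}\le\eta_{i+1}^{M-\Delta}\le2^{\Delta-M}.$$

There are at most $2^{\Delta L}$ monomials. The other terms therefore sum, in absolute value, to at most $2^{\Delta(L+2)-M}\eta^{\nu^0}<\eta^{\nu^0}$. The coefficient of $\eta^{\nu^0}$ is a nonzero integer, so the polynomial has constant sign on $\mathcal R$.

Since $\mathcal R$ meets $W$, it follows that $\mathcal R\subseteq W$. □

Rational points of $\mathcal R$ have exponentially many digits and cannot be written down. The next proposition lets a monotone VI generate them.

**Proposition 12.** *Let $Y$ and $F_1,\dots,F_k$ satisfy Assumption 1, and let $e_1,\dots,e_k$ be positive integers written in binary. One can construct in polynomial time a rational polytope $X$ and a polynomial mapping $\Phi$ in variables $(w,\tau,\xi)$ with the following properties.*

*(a) $\Phi$ has degree at most $4d+7$ and is strictly monotone on the whole space.*

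*(b) The point $(\bar w,\bar\tau,\bar\xi)$ of $\mathrm{SOL}(\Phi,X)$ satisfies $\bar\tau>0$ and, for some $t\in(0,1/4]$ and $\theta\in(0,t^{e_k}]$,*

$$\bar\xi/\bar\tau\in\mathrm{SOL}\Big(\sum_{i=1}^kt^{e_i}F_i+\theta\,\mathrm{Id},\ Y\Big).$$

*Proof.* *Construction.* Put $e_*\triangleq e_k+1$. Let $\mathcal E$ be the smallest set containing $1,e_1,\dots,e_k,e_*$ that is closed under $e\mapsto e-1$ for even $e$ and under $e\mapsto(e-1)/2$ for odd $e>1$. Its cardinality is polynomially bounded. For $w\in\mathbb R^{\mathcal E}$, set

$$Q_1(w)=1,\qquad Q_e(w)=w_{e-1}\ \ (e\text{ even}),\qquad Q_e(w)=w_{(e-1)/2}^2\ \ (e>1\text{ odd}).$$

Let $N$ be the smallest odd integer with $N\ge\max\{3,d\}$. For $(\tau,\xi)\in\mathbb R\times\mathbb R^n$, define

$$\Psi(w,\tau,\xi)\triangleq\sum_{i=1}^kw_{e_i}^2\,\tau^NF_i(\xi/\tau).$$

Each $\tau^NF_i(\xi/\tau)$ is a homogeneous polynomial mapping of degree $N$. A formula of polynomial length for it is obtained by padding summands with powers of $\tau$. Its Jacobian in $\xi$ is $\tau^{N-1}$ times the Jacobian of $F_i$ at $\xi/\tau$. Since $N-1$ is even, $\Psi(w,\tau,\cdot)$ is monotone for $\tau\ne0$, and by continuity also for $\tau=0$.

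Write

$$r^2\triangleq\tau^2+\|\xi\|^2,\qquad q\triangleq1+\|w\|^2+\tau^2+r^{2N}/N.$$

For an integer $\mu$ to be chosen, define

$$\Phi\triangleq\mu q\begin{pmatrix}w\\ \tau+r^{2N-2}\tau\\ r^{2N-2}\xi\end{pmatrix}+\begin{pmatrix}-Q(w)\\ -w_{e_*}\\ \Psi\end{pmatrix},\qquad X\triangleq[0,1]^{\mathcal E}\times\{(\tau,\xi):0\le\tau\le1,\ C\xi\le\tau c\}.$$

The degree is $4N-1\le4d+7$. Since $Y$ is nonempty and bounded, the constraints on $\xi$ say that $\xi\in\tau Y$, so $X$ is a polytope.

The moderate constants below do not depend on $\mu$. We let $K$ be an integer bounding all of them and take $\mu\triangleq2K+1\ge3$.

(a) The first term of $\Phi$ is the gradient of $\mu q^2/4$. Its Jacobian dominates $\frac\mu2q\nabla^2q$, which in turn dominates $\mu q\operatorname{diag}(I,1,r^{2N-2}I)$.

The Jacobian of $(Q(w),w_{e_*})$ has norm at most $Kq$. By homogeneity, the Jacobian of $\Psi$ in $(w,\tau)$ has norm at most a moderate multiple of $\|w\|r^N+\|w\|^2r^{N-1}$. This is at most $Kqr^{N-1}$, because $\|w\|^2\le q$ and $r^2\le Nq$.

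Take a direction $(h,\zeta)$, where $h$ is the $(w,\tau)$-block. Using the monotonicity of $\Psi$ in $\xi$, the quadratic form of the Jacobian of $\Phi$ is at least

$$\mu q\big(\|h\|^2+r^{2N-2}\|\zeta\|^2\big)-Kq\|h\|^2-Kqr^{N-1}\|h\|\|\zeta\|\ \ge\ \|h\|^2+r^{2N-2}\|\zeta\|^2.$$

Along a nondegenerate segment with direction $(h,\zeta)$, the right-hand side vanishes at no more than one point. Integration proves strict monotonicity.

(b) Let $\rho\ge\mu$ be the value of $\mu q$ at the solution. The $w$-block of the VI says that $\bar w_e$ is the projection of $Q_e(\bar w)/\rho$ on $[0,1]$. Induction on $e$ gives

$$\bar w_e=\rho^{-e}\qquad\forall e\in\mathcal E.$$

Suppose that $\bar\tau=0$. Then $\bar\xi=0$, and the $(\tau,\xi)$-block of $\Phi$ equals $(-\rho^{-e_*},0)$. The test point $(\bar w,1,y)$ with $y\in Y$ violates the VI. Hence $\bar\tau>0$, and $\bar x\triangleq\bar\xi/\bar\tau\in Y$.

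The test point $(\bar w,0,0)$ gives

$$\rho\bar\tau^2\le\rho^{-e_*}\bar\tau-\bar\xi^\top\Psi(\bar w,\bar\tau,\bar\xi)\le\rho^{-e_*}\bar\tau+K\bar\tau^{N+1}.$$

Since $\bar\tau\le1$ and $\rho\ge K+1$, we obtain $\bar\tau\le\rho^{-e_*}$.

Finally, test with $(\bar w,\bar\tau,\bar\tau v)$ for $v\in Y$, and divide by $\bar\tau^{N+1}$. With $t\triangleq\rho^{-2}\le1/4$, the result is

$$\Big(\sum_{i=1}^kt^{e_i}F_i(\bar x)+\theta\bar x\Big)^{\!\top}(v-\bar x)\ge0,\qquad\theta\triangleq\rho\,\bar\tau^{N-1}(1+\|\bar x\|^2)^{N-1}.$$

As $N\ge3$, we have $0<\theta\le K\rho\bar\tau^2\le\rho^{2-2e_*}=t^{e_k}$. □

*Proof of Theorem 8.* Proposition 10 reduces (a) to (b) and to (c). Both reduce to (d), because strong $\delta/B$-solutions are $\delta$-solutions. The hardness claims follow from Propositions 9 and 10. It remains to reduce (d) to (a).

Put $\delta'\triangleq\delta/(2n)$, and let $M$ be given by Proposition 11 for the tolerance $\delta'$. Apply Proposition 12 to $F_1,\dots,F_L$ and $F_{L+1}\triangleq\mathrm{Id}$, with the exponents

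$$e_1=1,\qquad e_{i+1}=e_i+M^{L+1-i},\quad i=1,\dots,L.$$

These integers have polynomial length. Then $\bar x\triangleq\bar\xi/\bar\tau$ equals $x(\eta)$, where $\eta$ lists the ratios of consecutive weights:

$$\eta_i=t^{M^{L+1-i}}\ \ (i<L),\qquad t^M\le\eta_L\le2t^M.$$

Since $t\le1/4$, this $\eta$ lies in $\mathcal R$. Therefore $\|\bar x-x^*\|_\infty\le\delta'$.

For rational $\alpha$, the inequality $\bar x_j>\alpha$ is equivalent to $\bar\xi_j-\alpha\bar\tau>0$, which is an instance of Sign. Bisection thus finds, with polynomially many queries, a rational box of side at most $\delta'$ containing $\bar x$. Linear programming gives a rational point $z$ of $Y$ in this box. It satisfies $\|z-x^*\|\le2\sqrt n\,\delta'\le\delta$. □

### 4.3 The role of global monotonicity

**Proposition 13.** *If the mappings are required to be monotone only on $Y$, computing a $1/5$-solution of a three-level hierarchy is PosSLP-hard.*

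*Proof.* In the construction of Proposition 9, restrict the last variable $s_0\triangleq w_{p,p}$ to $[0,1]$. No component of $Q$ depends on it. The proof of (4) then shows that the solution $\bar w$ has

$$\bar s_0=\rho^{1-2^{p+1}}\max\{g_p,0\},\qquad\text{with }\rho\le3n(n+1).$$

Introduce variables $s_i,\lambda_i\in[0,1]$ for $i=1,\dots,k$, and let $\phi\triangleq\sum_i\lambda_i(s_i^2-s_{i-1})$. Let $F_1$ be the sum of $\Phi$ and $(\nabla_s\phi,-\nabla_\lambda\phi)$, both padded with zeros, where $s=(s_0,\dots,s_k)$. At two points of the box, the monotonicity product of $F_1$ equals

$$(\Phi(w)-\Phi(w'))^\top(w-w')+\sum_{i=1}^k(\lambda_i+\lambda_i')(s_i-s_i')^2\ \ge0.$$

Every point with $w=\bar w$, $\lambda=0$ and $s_i^2\le s_{i-1}$ for all $i$ belongs to $S_1$.

Conversely, the monotonicity product vanishes at any two solutions. Comparing an arbitrary solution with the one that has $\lambda=0$ and $s_1=\dots=s_k=0$ gives $w=\bar w$ and $\lambda_is_i^2=0$. If $s_i^2>s_{i-1}$, the VI would force $\lambda_i=1$ while $s_i>0$, which is impossible.

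Hence $\max_{S_1}s_k=\bar s_0^{\,2^{-k}}$. For a polynomially bounded $k$, this value is at least $1/2$ if $g_p>0$, and it is zero otherwise. Two constant levels distinguish the cases by (5). □

## 5 On error bounds along the hierarchy

We now show that (1) always holds, and we identify levels at which its constant is moderate. In the terminology of [13, Section 5], (1) is a Minty error bound. It remains valid for skew-symmetric mappings, for which the standing error bound assumption of [13] can fail. For odd $d$, the example $F(x)=x^d$ on $[-1,1]$ shows that the exponent cannot be increased.

**Theorem 14.** *Under Assumption 1, the following statements hold.*

*(a) Every $S_i$ is a polytope, and (1) holds at every level with a finite constant.*

*(b) If $F_2,\dots,F_i$ are paramonotone, the constant at level $i$ is moderate. In particular, it is always moderate at level $1$.*

*Proof.* Write $F=F_i=Ax+b+H(x)$, with $A,b,H$ and the projector $\Pi$ as in Proposition 16. Fix $\bar x\in S_i$. Take $y\in S_{i-1}$ and put $\gamma\triangleq\Gamma_i(y)$. Since $\operatorname{diam}Y\le D$, we may assume $\gamma\le1$.

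For the midpoint $v$ of $y$ and $\bar x$,

$$\gamma\ge F(v)^\top(y-v)=(F(v)-F(\bar x))^\top(v-\bar x)+\tfrac12F(\bar x)^\top(y-\bar x).$$

Both terms are nonnegative, so Proposition 16(b) yields

$$\|\Pi(y-\bar x)\|\le K\gamma^{1/(d+1)},\qquad0\le F(\bar x)^\top(y-\bar x)\le2\gamma.\tag{6}$$

In particular, $\Pi x=\Pi\bar x$ for all $x\in S_i$.

(a) By induction, $S_{i-1}=\{x:\tilde Cx\le\tilde c\}$ for some real $\tilde C,\tilde c$. Let $\Theta(x)\triangleq\max_{v\in S_{i-1}}F(x)^\top(x-v)$. Linear programming duality gives

$$\Theta(x)=\min\{F(x)^\top x+\tilde c^\top\lambda:\ \lambda\ge0,\ F(x)+\tilde C^\top\lambda=0\}.\tag{7}$$

Put $h\triangleq H(\bar x)$. If $\Pi x=\Pi\bar x$, Proposition 16(a) gives $F(x)=Ax+b+h$ and $F(x)^\top x=b^\top x+h^\top\bar x$. Consequently, $S_i$ is the projection on the $x$-space of the solution set of the linear system

$$\begin{gathered}\tilde Cx\le\tilde c,\qquad\lambda\ge0,\qquad\Pi x=\Pi\bar x,\\ Ax+\tilde C^\top\lambda=-b-h,\qquad b^\top x+\tilde c^\top\lambda\le-h^\top\bar x.\end{gathered}\tag{8}$$

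Thus $S_i$ is a polytope.

If $\gamma=0$, then $y\in S_i$. Otherwise, test the Minty gap at $y+\sqrt\gamma\,(v-y)$ for $v\in S_{i-1}$. Lipschitz continuity of $F$ on $Y$ gives $\gamma\ge\sqrt\gamma\,F(y)^\top(y-v)-K\gamma$, and so $\Theta(y)\le K\sqrt\gamma$.

Let $\lambda$ attain the minimum in (7) at $y$. The pair $(y,\lambda)$ satisfies the first two conditions of (8). It violates the other three by at most

$$\|\Pi(y-\bar x)\|,\qquad\|H(y)-h\|,\qquad\Theta(y)+|H(y)^\top y-h^\top\bar x|.$$

Both $H(y)$ and $H(y)^\top y$ are $K$-Lipschitz functions of $\Pi y$. By (6), all violations are therefore at most $K\gamma^{1/(d+1)}$. Hoffman's bound (Lemma 18) gives (1).

(b) For $i=1$, the coefficient matrix of (8) is rational and has polynomial length. Irrational numbers occur only on the right-hand side. So the constant is moderate by Lemma 18.

Let $i\ge2$, and suppose that $S_{i-1}$ is the projection of a polyhedron with a rational coefficient matrix. By Proposition 16(c), $F(x)-b$ lies in the range of $\Pi$ and depends only on $\Pi x$. We claim that

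$$S_i=\{x\in S_{i-1}:\ \Pi x=\Pi\bar x,\ \ b^\top x\le b^\top\bar x\}.\tag{9}$$

The inclusion $\subseteq$ follows from (6) with $\gamma=0$. If $x$ belongs to the right-hand side, then for every $v\in S_{i-1}$,

$$F(x)^\top(v-x)=F(\bar x)^\top(v-\bar x)+b^\top(\bar x-x)\ge0.$$

This proves (9).

Each paramonotone level thus appends only the rows $\pm\Pi$ and $b^\top$ to the matrix. The total length stays polynomial in $\ell$. Moreover, by (6),

$$b^\top(y-\bar x)=F(\bar x)^\top(y-\bar x)-(F(\bar x)-b)^\top\Pi(y-\bar x)\le K\gamma^{1/(d+1)}.$$

So a lift of $y$ satisfies the old rows and violates the new ones by at most $K\gamma^{1/(d+1)}$. Lemma 18 completes the proof. □

System (8) explains the threshold at three levels. The right-hand side $\tilde c$ of one level enters the coefficient matrix of the next. It is rational at the bottom, but from the second level on it may contain doubly exponentially small algebraic numbers. Theorem 5 needs the error bound of the second level precisely when $L\ge4$.

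## A Properties of Monotone Polynomial Mappings

Let $F$ be one of the mappings in Assumption 1. Denote its Jacobian by $J$, and put $E\triangleq(J+J^\top)/2$, which is positive semidefinite everywhere. Fix a moderate $R\ge1$ such that the ball of radius $R$ about the origin contains $Y$ and $[0,1]^n$. On the ball of radius $R+2$, the mapping $F$ and its first three derivatives have moderate norms.

The first lemma turns near-degeneracy along one segment into a statement on a whole ball. For a unit vector $u$, write $f_u(x)\triangleq u^\top E(x)u\ge0$.

**Lemma 15.** *Let $\|y\|\le R$, $\|u\|=1$ and $\epsilon\in[0,1]$. Suppose that $f_u(y+tu)\le\epsilon$ for $t\in[0,1]$. Then*

$$\psi(x)\triangleq u^\top(F(x)-F(y))+(J(y)u)^\top(x-y)$$

*satisfies $|\psi(x)|\le K\epsilon^{1/(2d+2)}$ whenever $\|x\|\le R+1$.*

*Proof.* We may assume $\epsilon>0$, since the case $\epsilon=0$ follows by taking a limit. Write $y_t\triangleq y+tu$, and first let $t\in[0,1]$. For a unit vector $h$, Taylor's formula gives

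$$0\le f_u(y_t\pm\sqrt\epsilon\,h)\le\pm\sqrt\epsilon\,\nabla f_u(y_t)^\top h+K\epsilon.$$

Hence $\|\nabla f_u(y_t)\|\le K\sqrt\epsilon$.

Positive semidefiniteness gives $\|E(y_t)u\|^2\le\|E(y_t)\|f_u(y_t)\le K\epsilon$. By Lemma 17, the derivative of $E(y_t)u$ in $t$ is also bounded by $K\sqrt\epsilon$. The identity

$$\frac{d^2}{dt^2}F(y_t)=2\frac d{dt}E(y_t)u-\nabla f_u(y_t)$$

therefore bounds the second derivative of $F(y_t)$ by $K\sqrt\epsilon$ on $[0,1]$. By Lemma 17 again, the polynomial $\omega(t)\triangleq F(y_t)-F(y)-tJ(y)u$ satisfies $\|\omega(t)\|\le K\sqrt\epsilon\,|t|^d$ for all $|t|\ge1$.

We now use monotonicity at distant points. For $|t|\ge1$,

$$\begin{aligned}0&\le(F(x)-F(y_t))^\top(x-y_t)\\&=(F(x)-F(y))^\top(x-y)-t\psi(x)+t^2f_u(y)-\omega(t)^\top(x-y_t)\\&\le K-t\psi(x)+K\sqrt\epsilon\,|t|^{d+1}.\end{aligned}$$

Taking $t=\pm\epsilon^{-1/(2d+2)}$ proves the claim. □

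Define

$$\bar E\triangleq\int_{[0,1]^n}E(x)\,dx,\qquad A\triangleq\frac{J(0)-J(0)^\top}2,\qquad b\triangleq F(0),\qquad H(x)\triangleq F(x)-Ax-b,$$

and let $\Pi$ be the orthogonal projector on the range of $\bar E$. Integration multiplies the common denominator of the coefficients by at most $(d!)^n$. Hence $\bar E$, $\Pi$, $A$ and $b$ are rational and have polynomial length, and the positive eigenvalues of $\bar E$ are at least $1/K$.

**Proposition 16.** *The following statements hold.*

*(a) $H(x)=\Pi H(\Pi x)$ for all $x\in\mathbb R^n$.*

*(b) $(F(x)-F(y))^\top(x-y)\ge K^{-1}\|\Pi(x-y)\|^{d+1}$ for all $x,y\in Y$.*

*(c) If $F$ is paramonotone, then $A=\Pi A\Pi$.*

*Proof.* (a) Let $u\in\ker\bar E$ be a unit vector. The nonnegative polynomial $f_u$ has zero integral over the cube. So $f_u\equiv0$ and $E(x)u\equiv0$. Lemma 15 with $y=0$ and $\epsilon=0$ gives $\psi\equiv0$.

Differentiating, we get $J(x)^\top u=-J(0)u=-Au$, and therefore also $J(x)u=Au$. Thus the Jacobian $J-A$ of $H$ and its transpose both annihilate $\ker\bar E$. Since $H(0)=0$, the claim follows.

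(b) Write $\Pi(x-y)=\alpha u$, where $u$ is a unit vector and, without loss of generality, $0<\alpha\le2R$. Put $\epsilon\triangleq\max_{t\in[0,1]}f_u(y+tu)$.

We first show that $\epsilon\ge1/K$, and may assume $\epsilon\le1$. The derivative of $\psi$ in the direction $u$ at a point $v$ is $f_u(v)+f_u(y)$. For $v\in[0,1]^n$, Lemmas 15 and 17, applied along $t\mapsto v+tu$, give $f_u(v)\le K\epsilon^{1/(2d+2)}$. Integration yields $u^\top\bar Eu\le K\epsilon^{1/(2d+2)}$. The left-hand side is at least $1/K$, because $u$ lies in the range of $\bar E$. As $d\le\ell$, we conclude that $\epsilon\ge1/K$.

By (a) and the skew-symmetry of $A$, the product in (b) does not change when $x$ is replaced by $y+\alpha u$. Write $f_u(y+tu)=\sum_{k<d}a_kt^k$, so that $\sum_k|a_k|\ge\epsilon$. By Lemma 17, the product equals

$$\alpha^2\int_0^1f_u(y+t\alpha u)\,dt\ \ge\ \frac{\alpha^2}\kappa\sum_{k<d}|a_k|\alpha^k\ \ge\ \frac{\alpha^2}\kappa\Big(\frac\alpha{2R}\Big)^{d-1}\epsilon.$$

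(c) For $u\in\ker\Pi$, part (a) gives $F(u)-F(0)=Au$, which is orthogonal to $u$. Paramonotonicity forces $Au=0$. Hence $A=A\Pi$, and transposition gives $A=\Pi A$. □

## B Technical Results

**Lemma 17.** *Let $p(t)=\sum_{k\le d}a_kt^k$ and $\kappa\triangleq(d+1)^28^d$. Then $\sum_k|a_k|\le\kappa\int_0^1|p|$. In particular, $\max_{[0,1]}|p'|\le d\kappa\max_{[0,1]}|p|$.*

*Proof.* Expand $p=\sum_{k\le d}(2k+1)\big(\int_0^1pP_k\big)P_k$ in shifted Legendre polynomials. These satisfy $|P_k|\le1$ on $[0,1]$, and their coefficients have absolute sum $\sum_j\binom kj\binom{k+j}j\le8^k$. □

The next two results are classical. The first is Hoffman's bound in the form implied by [18, Theorem 10.5]. The second is the one-block case of quantifier elimination [2, Theorem 14.16].

**Lemma 18.** *For every real matrix $T$ there is a constant $\mathcal H(T)$ such that*

$$\operatorname{dist}(x,\{v:Tv\le m\})\le\mathcal H(T)\,\|(Tx-m)_+\|$$

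*for all $x$ and all real $m$ for which the set is nonempty. If $T$ is rational, $\log\mathcal H(T)$ is polynomially bounded in the length of $T$.*

**Lemma 19.** *Let $W\subseteq\mathbb R^k$ be defined by a formula with $h$ existentially quantified variables. Suppose its polynomials have degree at most $g\ge2$ and integer coefficients of at most $b$ bits. Then $W$ is a Boolean combination of sign conditions on integer polynomials whose degrees and coefficient lengths are at most $b\,g^{\mathcal O(hk)}$.*

The last lemma is an instance of the accuracy certificates of [16]. We include the short argument.

**Lemma 20.** *For $Y$ and a single mapping $F$ as in Assumption 1, a rational $z\in Y$ with $\Gamma^{F,Y}(z)\le1$ can be computed in polynomial time.*

*Proof.* After a rational parametrization of the affine hull of $Y$, we may assume that $Y$ is full-dimensional, with volume at least $1/K$. Let $B,D\ge1$ be moderate bounds on $\|F\|$ over $Y$ and on $\operatorname{diam}Y$, and put $\theta\triangleq1/(BD)$.

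Run the central-cut ellipsoid method [11, Theorem 3.2.1]. At a center outside $Y$, cut with a violated constraint. At a center $y_j\in Y$, return $y_j$ if $F(y_j)=0$, and cut with $F(y_j)$ otherwise. In polynomial time, the set

$$Z\triangleq\{v\in Y:F(y_j)^\top(v-y_j)\le0\ \ \forall j\}$$

is enclosed in an ellipsoid of volume less than $\theta^n\operatorname{vol}Y$.

It follows that $\min_jF(y_j)^\top(y_j-v)\le1$ for every $v\in Y$, since otherwise $v+\theta(Y-v)\subseteq Z$. By linear programming duality, we can compute rational convex weights $\lambda_j$ such that $\sum_j\lambda_jF(y_j)^\top(y_j-v)\le1$ for all $v\in Y$. By monotonicity, $z\triangleq\sum_j\lambda_jy_j$ satisfies $F(v)^\top(z-v)\le1$ on $Y$. □

## References

[1] E. Allender, P. Bürgisser, J. Kjeldgaard-Pedersen, and P.B. Miltersen. On the complexity of numerical analysis. *SIAM Journal on Computing*, 38(5):1987–2006, 2009.

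[2] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

[3] J. Bolte, Q.-T. Le, E. Pauwels, and S. Vaiter. Geometric and computational hardness of bilevel programming. *arXiv:2407.12372*.

[4] R.I. Boţ, E. Chenchene, E.R. Csetnek, and D.A. Hulett. Fast diagonal methods for hierarchical variational inequalities. *arXiv:2612.45819*.

[5] A. Cabot. Proximal point algorithm controlled by a slowly vanishing term: applications to hierarchical minimization. *SIAM Journal on Optimization*, 15(2):555–572, 2005.

[6] B.V. Dinh and T.-S. Pham. Error bounds of regularized gap functions for polynomial variational inequalities. *arXiv:2003.10327*.

[7] P. Dvurechensky, M. Marschner, S. Shtern, and M. Staudigl. Extragradient methods with complexity guarantees for hierarchical variational inequalities. *arXiv:2512.20791*.

[8] K. Etessami, K.A. Hansen, P.B. Miltersen, and T.B. Sørensen. The complexity of approximating a trembling hand perfect equilibrium of a multi-player game in strategic form. In *Symposium on Algorithmic Game Theory*, 2014.

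[9] K. Etessami and M. Yannakakis. On the complexity of Nash equilibria and other fixed points. *SIAM Journal on Computing*, 39(6):2531–2597, 2010.

[10] F. Facchinei and J.-S. Pang. *Finite-Dimensional Variational Inequalities and Complementarity Problems*. Springer, 2003.

[11] M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.

[12] L. Lampariello, S. Sagratella, and V.G. Sasso. Addressing hierarchical jointly convex generalized Nash equilibrium problems with nonsmooth payoffs. *SIAM Journal on Optimization*, 35(1):445–475, 2025.

[13] L. Lampariello, S. Sagratella, and V.G. Sasso. On the complexity of subgradient methods for trilevel hierarchical generalized variational inequalities. Preprint, March 2026.

[14] G. Li, B.S. Mordukhovich, and T.S. Pham. New fractional error bounds for polynomial systems with applications to Hölderian stability in optimization and spectral theory of tensors. *Mathematical Programming*, 153:333–362, 2015.

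[15] O.L. Mangasarian and T.-H. Shiau. Error bounds for monotone linear complementarity problems. *Mathematical Programming*, 36:81–89, 1986.

[16] A. Nemirovski, S. Onn, and U.G. Rothblum. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 35(1):52–78, 2010.

[17] S. Samadi and F. Yousefian. Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities. *SIAM Journal on Optimization*, 35(1):369–399, 2025.

[18] A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

[19] A. Shafiei, V. Kungurtsev, and J. Marecek. Trilevel and multilevel optimization using monotone operator theory. *Mathematical Methods of Operations Research*, 99(1):77–114, 2024.

[20] L. Slot, D. Steurer, and M. Wiedmer. Hesse's redemption: efficient convex polynomial programming. *arXiv:2511.03440*.

[21] S.P. Tarasov and M.N. Vyalyi. Semidefinite programming and arithmetic circuit evaluation. *Discrete Applied Mathematics*, 156(11):2070–2078, 2008.

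[22] W.H. Yang. Error bounds for convex polynomials. *SIAM Journal on Optimization*, 19(4):1633–1647, 2009.

[23] H. Zhang, L. Chen, J. Xu, and J. Zhang. Functionally constrained algorithm solves convex simple bilevel problems. *arXiv:2409.06530*.
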